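# A SHORT EXCHANGE PROOF OF CAREY'S THEOREMS ON ZERO OPTIMAL FLOW CONTROLS

Claude

*Autonomous unpublished manuscript*

Carey (1987) modeled time-varying flows to a single destination by a program in which the outflow from an arc may be held below its natural level. He proved that no optimal solution holds flow back, provided that marginal costs do not rise toward the destination, that they fall strictly in the final period, and that each natural outflow is positive, is less than the volume on the arc, and grows with that volume at a rate below one. He also proved a version for a single arc. We obtain both theorems by letting a small amount of flow pass one node one period earlier, which changes at most six variables. The proof needs no multipliers, constraint qualification or convexity, and it covers local as well as global optima.

---

In many models of a congested network, the flow leaving an arc is a nonlinear function of the volume on it. Imposing this relation as an equation generally gives a nonconvex program. Imposing it as an upper bound can restore convexity, but allows traffic to be held back when it could have moved. It is therefore useful to know when an optimal solution will not use this freedom.

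Merchant and Nemhauser (1978), hereafter M-N, introduced the equality model. Under an ordering assumption on marginal costs, they showed that a global optimum of its piecewise linear version lies among the optimal solutions of a linear program. Ho (1980) showed how to find one by optimizing a succession of objectives. Carey (1987) formulated the inequality model, called its slacks *flow controls*, and gave conditions under which they vanish in *every* optimal solution. His proof establishes a constraint qualification, writes down the Kuhn-Tucker conditions, and shows by backward induction that certain multipliers are positive. It rests on five appendix lemmas, four of whose proofs are left to a separate report because of their length.

We know of no other proof of Carey's theorems, though there are related results for other models. Nie (2011) removes holding from a cell-based model by an algorithm, and Long and Szeto (2019) remove it from a link-based model by a penalty term. Como, Lovisari and Savla (2016) use the maximum principle to find cases in which speed limits are unnecessary. Sakai, Satsukawa and Akamatsu (2022) rule out queues at the optimum of a bottleneck model on a tree by constructing a cheaper solution without queues.

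The proof given here takes the latest period in which any optimal solution holds flow back on a given arc, and releases a little of that flow. This either lowers the cost or produces an optimal solution that holds flow back one period later. Both are impossible. The argument has three advantages.

(i) It needs no preparatory lemmas. Its only analytical tool is the mean value theorem, used to restate the hypotheses.

(ii) It dispenses with Carey's constraint qualification, and needs no separate treatment of empty arcs.

(iii) It involves only two adjacent arcs, so the single-arc theorem requires no further work.

The ingredients are not new. Rerouting flow in a time-expanded network goes back to Ford and Fulkerson (1958). The cost ordering is due to M-N, and its reading as an incentive to move flow forward is in Section 5 of Carey's paper. Our choice of a latest period is the primal counterpart of his backward induction. We know the papers of M-N and Ho from their abstracts and from Carey's account, and a similar exchange may occur in their treatment of the piecewise linear case. Our contribution is to show that one such exchange proves Carey's theorems in full.

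Section 1 gives the model, Section 2 the assumptions, and Section 3 the theorems and their proof. Section 4 records two further uses of the exchange, and Section 5 notes what it does not cover.

## 1. The Model

The network has finitely many nodes, one of which is the destination, and a finite set $A$ of directed arcs. Write $N'$ for the nodes other than the destination, and $A(k)$ and $B(k)$ for the arcs leaving and entering node $k$. If arc $j$ ends at $k\in N'$, the arcs in $A(k)$ are its *successors*. Let

$x_{tj}$ = the volume on arc $j$ as period $t$ begins;

$d_{tj},\ b_{tj}$ = the flows into and out of arc $j$ during period $t$;

$g_j(x)$ = the natural outflow from arc $j$ at volume $x\ge 0$, a continuous nonnegative function with $g_j(0)=0$;

$h_{tj}(x)$ = the cost of volume $x\ge0$ on arc $j$ in period $t$;

$F_{tk}\ge0,\ E_j\ge0$ = the given inflows at nodes and initial volumes on arcs.

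**Model C** (Carey 1987)

$$\text{Minimize}\quad \sum_{t=1}^{T}\sum_{j\in A}h_{tj}(x_{tj}) \tag{1a}$$

over nonnegative $b,d,x$ satisfying, for $t=0,\dots,T-1$, $j\in A$ and $k\in N'$,

$$b_{tj}\le g_j(x_{tj}), \tag{1b}$$

$$x_{t+1,j}=x_{tj}-b_{tj}+d_{tj}, \tag{1c}$$

$$\sum_{a\in A(k)}d_{ta}=F_{tk}+\sum_{a\in B(k)}b_{ta}, \tag{1d}$$

$$x_{0j}=E_j. \tag{1e}$$

The *flow control* on arc $j$ in period $t$ is $s_{tj}=g_j(x_{tj})-b_{tj}$. Requiring every flow control to be zero gives the M-N model, called P.

As Carey does implicitly, we take every node of $N'$ to have an outgoing arc. At a dead end, (1d) would forbid any outflow from the entering arcs, whatever the costs.

## 2. The Assumptions and Their Interpretation

We use the arc-by-arc assumptions of Carey's Appendix. As he does there, we say that CFA (with strictness in period $T$) and EFA hold for the network when the following conditions hold for every arc $j$.

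### The Cost Function Assumption

**CFA$_j$.** For each successor $i$ of $j$, all $y\ge0$, $z>0$ and $t=1,\dots,T$,

$$h'_{ti}(y)\le h'_{tj}(z),\qquad\text{strictly if } t=T. \tag{2}$$

If $j$ ends at the destination, (2) is required with zero on the left.

Strictness with $y=z$ shows that $j$ is not its own successor. By the mean value theorem, for $y\ge0$ and $0<\varepsilon<z$,

$$h_{ti}(y+\varepsilon)-h_{ti}(y)\le h_{tj}(z)-h_{tj}(z-\varepsilon),\qquad\text{strictly if } t=T, \tag{3}$$

again with zero on the left if $j$ ends at the destination. Thus moving volume forward from $j$ never adds to the cost of a period, and it reduces the cost of period $T$.

### The Exit Function Assumption

**EFA$_j$.** For all $x>0$, we have $0<g_j(x)<x$ and $g'_j(x)<1$, and $g'_i(x)\ge0$ for each successor $i$ of $j$.

The last clause is Carey's requirement that the arcs following $j$ be unsaturated, and we need only the weak inequality. By the mean value theorem, for $y\ge0$ and $0<\varepsilon<z$,

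$$g_j(z-\varepsilon)>g_j(z)-\varepsilon, \tag{4}$$

$$g_i(y+\varepsilon)\ge g_i(y). \tag{5}$$

Thus removing volume from $j$ reduces its natural outflow, if at all, by less than the amount removed. Adding volume to a successor does not reduce that arc's natural outflow.

Functions with unequal left and right derivatives, such as piecewise linear ones, are also covered. Read the primes as right derivatives and use the one-sided mean value theorem: if $f$ is continuous on $[u,v]$ and has a right derivative throughout $(u,v)$, then $f'(p)\le (f(v)-f(u))/(v-u)\le f'(q)$ for some $p,q\in(u,v)$. This gives (3)–(5) unchanged.

## 3. Proof That the Optimal Flow Controls Are Zero

In the two theorems, a feasible solution is called *optimal* if it has least cost among the feasible solutions in some open neighborhood of it. This includes every global optimum.

**Theorem 1.** *Let CFA$_j$ and EFA$_j$ hold for every arc $j$. Then every optimal solution of C has $s_{tj}=0$ for all $j\in A$ and $t=0,\dots,T-1$.*

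**Remark.** This is Carey's Theorem 1 without the constraint qualification.

**Proof.** Fix an arc $j$, ending at node $k$, and suppose that $s_{tj}>0$ in some optimal solution. Choose the solution and the period together so that $t$ is as large as possible. Since $g_j(x)\le x$, equation (1c) gives

$$x_{t+1,j}\ \ge\ x_{tj}-b_{tj}\ \ge\ s_{tj}\ >\ 0. \tag{6}$$

If $t=T-1$, let $i$ be any successor of $j$. If $t<T-1$, the choice of $t$ gives $b_{t+1,j}=g_j(x_{t+1,j})>0$, so by (1d) we can choose a successor $i$ with $d_{t+1,i}>0$. (If $k$ is the destination, there is no equation (1d) at $k$ and no $i$ is needed. Omit everything involving $i$.)

For small $\varepsilon>0$, change the solution as follows, leaving out the last row if $t=T-1$:

$$
\begin{aligned}
b_{tj}&\to b_{tj}+\varepsilon, &\qquad d_{ti}&\to d_{ti}+\varepsilon,\\
x_{t+1,j}&\to x_{t+1,j}-\varepsilon, & x_{t+1,i}&\to x_{t+1,i}+\varepsilon,\\
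b_{t+1,j}&\to b_{t+1,j}-\varepsilon, & d_{t+1,i}&\to d_{t+1,i}-\varepsilon.
\end{aligned}\tag{7}
$$

The new solution is feasible. Every variable that decreases was positive. In each equation (1c) or (1d) that is affected, exactly two terms change and the changes cancel. Inequality (1b) holds for arc $j$ in period $t$ when $\varepsilon<s_{tj}$. If $t<T-1$, two more inequalities (1b) are affected, both in period $t+1$. The one for arc $i$ holds by (5), and the one for arc $j$ holds *strictly* by (4):

$$g_j(x_{t+1,j}-\varepsilon)\ >\ g_j(x_{t+1,j})-\varepsilon\ =\ b_{t+1,j}-\varepsilon. \tag{8}$$

Only the middle row of (7) affects the cost, so we apply (3) in period $t+1$. If $t=T-1$, the cost falls strictly, contradicting optimality. If $t<T-1$, the cost does not rise, so for small $\varepsilon$ the new solution is optimal too, with the same neighborhood. By (8) it has a positive flow control on arc $j$ in period $t+1$, contradicting the choice of $t$. ∎

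**Corollary 1.** *Under the assumptions of Theorem 1, if C has a global optimum, then C and P have the same global optima.*

**Proof.** The programs have the same objective, and every feasible solution of P is feasible for C. By Theorem 1, every global optimum of C is feasible for P. The two minimum values are therefore equal and are attained at the same points. ∎

Carey's second and stronger theorem allows the assumptions to fail elsewhere in the network. It too holds without a constraint qualification.

**Theorem 2.** *Let CFA$_j$ and EFA$_j$ hold for one arc $j$. Then every optimal solution of C has $s_{tj}=0$ on that arc for $t=0,\dots,T-1$.*

**Proof.** Once $j$ was fixed, the proof of Theorem 1 used only CFA$_j$ and EFA$_j$. ∎

## 4. Variable Demands and Nonstrict Assumptions

Carey extends his theorems to flexible departure times and elastic demands. In those models the $F_{tk}$ become nonnegative variables, and any added constraints or objective terms involve these variables alone. The exchange (7) does not alter them, so the proof applies as it stands.

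If the assumptions are not strict, some optimal solutions may hold flow back, and the question becomes how to select one that does not. This is the problem of M-N and Ho. The exchange gives an answer of the same kind as Ho's auxiliary objectives and Long and Szeto's penalty.

**Proposition 1.** *Suppose that no arc is a loop, and that CFA$_j$ and EFA$_j$ hold for every arc, except that equality is allowed in (2) for $t=T$, in $g_j(x)<x$ and in $g_j'(x)<1$. Then any solution that maximizes*

$$W=\sum_{t=0}^{T-1}\sum_{j\in A}(T-t)\,b_{tj}$$

*over the global optima of C has all its flow controls zero.*

**Proof.** Suppose that such a solution has a positive flow control on arc $j$, and let $t$ be the last period in which it does. Choose $i$ and apply (7) as before. Inequalities (3)–(5) hold in weak form, so the result is feasible and costs no more. It is thus a global optimum at which $W$ is larger by $\varepsilon$, a contradiction. ∎

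## 5. Further Research

The exchange depends on two features of model C. First, a successor arc can always accept a little more volume, which fails when arcs have limited storage. Second, there is only one commodity. With several commodities leaving each arc in proportion to their volumes, as in Carey's Section 4, advancing flow alters the mixture on the next arc and hence the flows beyond it. We make no claim for either setting. It would be useful to know what further conditions would allow a similar local argument there.
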